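\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\col}{\operatorname{col}}

\title{\bf Partially Observed Mean-Variance Stackelberg Differential Games with Poisson Jumps: State-Dependent and Non-nested Observations}
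\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study the partially observed linear Stackelberg game with Poisson jumps and mean-variance criteria of Lin and Shi. They assumed that the follower's observation does not depend on the state and that the follower has all the leader's information. We remove both assumptions. For any two prescribed filtrations the game has a unique solution, given by one coercive linear equation. An equilibrium is a pair of controls that is this solution for the observation filtrations it generates. We obtain equilibria in finite-dimensional observable feedback form, from Riccati equations solvable on every horizon, in two cases. In the first, the observations may be non-nested, but actions and jumps unknown to a player do not reach that player's sensors. In the second, the information is nested and both actions may reach both sensors, but the leader sees all state jumps and the follower acts in the range of his private Brownian noise. Without any of these structural restrictions, $\varepsilon$-equilibria exist for every $\varepsilon>0$. An example shows that the earlier feedback formula omits a term, even when the follower's observation does not depend on the state.

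\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg differential game, partial observation, non-nested information, Poisson jumps, mean-variance criteria, Riccati equation

\section{Introduction}

In a Stackelberg game the leader commits to a decision and the follower replies optimally. The concept is due to von Stackelberg \cite{St34}. For stochastic {\it linear-quadratic} (LQ) systems, Yong \cite{Y02} treated the leader's problem as the control of a forward-backward equation and expressed its solution through Riccati equations.

When the players know different things, each must estimate what the other knows. Bagchi and Ba\c{s}ar \cite{BB81} proved existence and uniqueness when both players have noisy measurements of the initial state. Asymmetric and overlapping information was studied in \cite{SWX16,SWX20}. For continuous noisy observations, Li, Marelli, Fu and Zhang \cite{LMFZ22} derived coupled forward-backward Riccati equations when the leader knows more, while \cite{ZS22,LHSZ24} consider a follower who knows more. Without such nesting one meets the hierarchy of forecasts described by Townsend \cite{T83}. For Gaussian Nash games, Babichenko \cite{B26} recently reduced this hierarchy to a fixed point problem for kernels with two time variables.

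Stackelberg games with jumps were studied by Moon \cite{M21}, and mean-variance Stackelberg games with asymmetric information by Huang and Zhu \cite{HZ25}. The closest work is that of Lin and Shi \cite{LS26}, who combine jumps, mean-variance criteria and noisy observations, using the orthogonal decomposition of Sun and Xiong \cite{SX23}. Their main result, \cite[Theorem 4.1]{LS26}, is a feedback formula for the leader. It assumes nested information and $H_1\equiv0$, where $H_1$ is the coefficient of the state in the follower's observation. They leave the general case open.

We take up that case and also drop the nesting. The observation filtrations depend on the controls, so we first solve the game for prescribed filtrations. We then look for {\it equilibria}, that is, solutions which generate their own filtrations (Definition \ref{def:eq}). Our contributions are the following.

(1) For any two prescribed filtrations there is a unique Stackelberg solution (Theorem \ref{th:gen}). If the follower knows more, the leader's control is an explicit function of two filters, for any $H_1$ and any jumps (Corollary \ref{cor:nest}).

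(2) For non-nested observations we obtain an equilibrium in which each player runs one Kalman filter and one integrator (Theorem \ref{th:ric}). We assume that actions and jumps unknown to a player do not reach that player's sensors. The gains come from Riccati equations of filtering type, which are always solvable.

(3) For nested information we let both actions reach both sensors. We derive a coupled Riccati system and prove that it is solvable on every horizon (Theorem \ref{th:nest}). Here the leader must see all state jumps, and the follower must act in the range of his private Brownian noise.

(4) For all bounded coefficients, including hidden jumps and non-nested observations that carry both actions, $\varepsilon$-equilibria exist for every $\varepsilon>0$ (Theorem \ref{th:eps}). We do not prove exact existence in this generality.

(5) Our formula contains an innovation term absent from \cite{LS26}. Example \ref{ex} shows that it is needed even when $H_1\equiv0$ and the observations do not depend on the controls.

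Several tools are borrowed. The operator approach is in the spirit of \cite{BB81}, and the separation of means from fluctuations is standard in mean-field LQ control \cite{Y13}. Huo and Pedroni \cite{HP20} computed equilibria of beauty contests by filtering artificially noisier signals, and Lemma \ref{lem:bvp} has a similar interpretation. The proof of (4) uses Witsenhausen's change of measure \cite{W88}, the absolute continuity of information of Milgrom and Weber \cite{MW85}, and an interpolation argument of Meyers \cite{Me63}.

Section \ref{sec:form} formulates the game. Sections \ref{sec:fol} and \ref{sec:lead} treat the follower and the leader, and Section \ref{sec:con} concludes. Appendix \ref{app} collects the filtering facts we use.

\section{Problem formulation}\label{sec:form}

We write $\top$ for transposition, $\col$ for vertical stacking, $\vect$ for the stacking of the columns of a matrix, and $\otimes$ for the Kronecker product. The $L^2$ norm is $\|\cdot\|$. For a random vector or process $\zeta$, put $\zeta^\circ:=\zeta-\E\zeta$. For a random vector, $\mathrm{Var}[\zeta]:=\E|\zeta^\circ|^2$. Time arguments are often omitted.

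Fix $T>0$. On $(\Omega,\mathcal F,\PP)$, let $W=\col(W_1,\dots,W_r)$ be a standard Brownian motion. For $l=1,\dots,r$, let $N_l$ be a Poisson random measure with intensity $\nu_l(de)dt$, where $\nu_l$ is a finite measure on a Polish space $E_l$, and let $\tilde N_l$ be its compensated measure. All these are independent, and $\mathbb F$ is their usual augmented filtration. The follower chooses $u_1$ and the leader chooses $u_2$, both $\R^m$-valued. The $\R^n$-valued state and the $r$ scalar observation channels satisfy
\begin{align}
dX&=(AX+B_1u_1+B_2u_2)dt+C\,dW+\sum_l\int_{E_l}D_l(t,e)\tilde N_l(de,dt),&X(0)&=x_0,\label{state}\\
dY_l&=(H_lX+h_{l1}u_1+h_{l2}u_2)dt+K_l\,dW_l+\int_{E_l}f_l(t,e)\tilde N_l(de,dt),&Y_l(0)&=0.\label{obs}
\end{align}
Player $i$ reads the channels in a nonempty set $O_i\subset\{1,\dots,r\}$. Under the pair $u=(u_1,u_2)$ they generate the usual augmented filtration $\mathbb Y_i^u=\{\mathcal Y_i^u(t)\}$. In particular, $\mathbb Y_i^0$ corresponds to zero controls. Given $G\in\R^{d\times n}$ and $g_i\in\R^d$, player $i$ minimizes
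\begin{equation}\label{cost}
J_i(u_1,u_2)=\frac12\E\int_0^T\langle R_iu_i,u_i\rangle dt+\langle g_i,\E[GX(T)]\rangle+\frac{\theta_i}2\mathrm{Var}[GX(T)].
\end{equation}

\begin{assumption}\label{A1}
All coefficients are deterministic, Borel and bounded. Moreover $\theta_i>0$, $R_i=R_i^\top>0$, and $R_i^{-1}$, $K_l^{-1}$ are bounded.
\end{assumption}

The model of \cite{LS26} has $r=2$, $C=(C_1,C_2)$, $G=I$ and $h_{21}=0$. It is formulated with $O_i=\{i\}$. The leader's problem is then studied with $H_1\equiv0$ and nested information, which we express as $O_1=\{1,2\}$, $O_2=\{2\}$.

For a filtration $\mathbb G$, let $\mathcal U(\mathbb G)$ be the Hilbert space of $\mathbb G$-progressive controls with $\E\int_0^T|u|^2dt<\infty$.

\begin{definition}
Let $\mathbb G_i=\{\cG_i(t)\}$, $i=1,2$, be subfiltrations of $\mathbb F$ satisfying the usual conditions. For $u_2\in\mathcal U(\mathbb G_2)$, let $\mathcal R(u_2)$ be the minimizer of $J_1(\cdot,u_2)$ over $\mathcal U(\mathbb G_1)$ (see Lemma \ref{lem:fol}). If $\bar u_2$ minimizes $J_2(\mathcal R(u_2),u_2)$ over $\mathcal U(\mathbb G_2)$, then $(\mathcal R(\bar u_2),\bar u_2)$ is a {\it Stackelberg solution} for $(\mathbb G_1,\mathbb G_2)$.
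\end{definition}

\begin{definition}\label{def:eq}
A pair $u\in\mathcal U(\mathbb F)^2$ is {\it admissible} if $u_i\in\mathcal U(\mathbb Y_i^u)$ for $i=1,2$. It is an {\it equilibrium} if it is also a Stackelberg solution for $(\mathbb Y_1^u,\mathbb Y_2^u)$. An admissible pair within $L^2$-distance $\varepsilon$ of such a solution is an {\it $\varepsilon$-equilibrium}.
\end{definition}

\begin{remark}
Deviations may be arbitrary adapted processes, but the filtrations are held fixed while they are compared. The maximum principle in \cite{LS26} is likewise applied with a fixed innovation process. We do not study the problem in which the leader also optimizes over the information that her control induces.
\end{remark}

The path of $Y_l$ determines its jump part $Y_l^J(t):=\int_0^t\int_{E_l}f_lN_l(de,ds)$. Hence observing $Y_l$ amounts to observing $(Z_l,Y_l^J)$, where
\begin{equation}\label{Z}
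dZ=(FX+\Gamma_1u_1+\Gamma_2u_2)dt+dW,\qquad Z(0)=0,
\end{equation}
and the $l$-th rows of $F$ and $\Gamma_i$ are $K_l^{-1}H_l$ and $K_l^{-1}h_{li}$. Let $\Pi_i$ be the matrix selecting the coordinates in $O_i$, and put $F_i:=\Pi_iF$.

Let $\Phi(t,s)$ be the transition matrix of $A$. Set
\begin{equation}\label{not}
\begin{gathered}
\Psi(t):=G\Phi(T,t),\quad b_i:=\Psi B_i,\quad S_i:=\theta_ib_iR_i^{-1}b_i^\top,\quad s_i(t):=\int_t^TS_i(\tau)d\tau,\\
\alpha:=I+s_1,\qquad a_1:=\alpha^2-I,\qquad a_2:=s_2,\qquad \Delta:=\alpha^2+s_2.
\end{gathered}
\end{equation}
The matrices $S_i,s_i,a_i$ are positive semidefinite. The terminal disturbance is
\[
\xi:=\int_0^T\Psi C\,dW+\sum_l\int_0^T\!\!\int_{E_l}\Psi D_l\tilde N_l(de,dt).
\]
It has moments of all orders.

\section{The follower's problem}\label{sec:fol}

Fix $(\mathbb G_1,\mathbb G_2)$. Define $\cL_i:\mathcal U(\mathbb G_i)\to L^2(\Omega;\R^d)$ by $\cL_iu:=\int_0^Tb_iu\,dt$. Its adjoint is $(\cL_i^*\zeta)(t)=b_i^\top\E[\zeta|\cG_i(t)]$. Therefore
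\begin{equation}\label{K}
\cK_i\zeta:=\theta_i\cL_iR_i^{-1}\cL_i^*\zeta=\int_0^TS_i(t)\E[\zeta|\cG_i(t)]dt
\end{equation}
defines a bounded, self-adjoint, nonnegative operator, which commutes with $\E$. We take c\`adl\`ag versions of all martingales. If $\E\zeta=0$, integration by parts gives
\begin{equation}\label{Kint}
\cK_i\zeta=\int_0^Ts_i(t)\,d\E[\zeta|\cG_i(t)].
\end{equation}

The next result does not require $u_2$ to be $\mathbb G_1$-adapted.

\begin{lemma}\label{lem:fol}
Let Assumption \ref{A1} hold. For each $u_2\in\mathcal U(\mathbb G_2)$, the follower has the unique optimal control
\[
\mathcal R(u_2)(t)=-R_1^{-1}b_1^\top\big(g_1+\theta_1\E[GX^\circ(T)|\cG_1(t)]\big),\quad\text{where}\quad GX^\circ(T)=(I+\cK_1)^{-1}(\xi+\cL_2u_2^\circ).
\]
\end{lemma}

\begin{proof}
Variation of constants gives $GX^\circ(T)=\xi+\cL_1u_1^\circ+\cL_2u_2^\circ$ and
\begin{equation}\label{split}
\begin{aligned}
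J_i={}&\tfrac12\|R_i^{1/2}\E u_i\|^2+\langle g_i,\Psi(0)x_0+\cL_1\E u_1+\cL_2\E u_2\rangle\\
&+\tfrac12\|R_i^{1/2}u_i^\circ\|^2+\tfrac{\theta_i}2\|\xi+\cL_1u_1^\circ+\cL_2u_2^\circ\|^2.
\end{aligned}
\end{equation}
For $i=1$, the two lines are uniformly convex quadratic functionals of the separate variables $\E u_1$ and $u_1^\circ$. Their unique minimizers satisfy $R_1\E u_1=-b_1^\top g_1$ and $R_1u_1^\circ=-\theta_1\cL_1^*GX^\circ(T)$. Thus $\cL_1u_1^\circ=-\cK_1GX^\circ(T)$, which gives the formula for $GX^\circ(T)$.
\end{proof}

\section{The leader's problem}\label{sec:lead}

\subsection{The leader's optimal control problem}

Put $\cA:=(I+\cK_1)^2+\cK_2$. The operators $\cK_1$ and $\cK_2$ need not commute, but $\cA$ is self-adjoint and $\cA\geqslant I$. Hence $\eta_2:=\cA^{-1}\xi$ and $\eta_1:=(I+\cK_1)\eta_2$ form the unique solution of
\begin{equation}\label{main}
\eta_1=\eta_2+\cK_1\eta_2,\qquad \eta_1+\cK_1\eta_1+\cK_2\eta_2=\xi .
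\end{equation}
Both have mean zero, and $\|\eta_2\|\leqslant\|\xi\|$.

\begin{theorem}\label{th:gen}
Let Assumption \ref{A1} hold. For every $(\mathbb G_1,\mathbb G_2)$ there is a unique Stackelberg solution. It is
\begin{equation}\label{u}
\bar u_i(t)=-R_i^{-1}b_i^\top\big(g_i+\theta_iM_i(t)\big),\qquad i=1,2,
\end{equation}
with $M_i(t)=\E[\eta_i|\cG_i(t)]$. Its state satisfies $GX^\circ(T)=\eta_1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:fol}, $\E\mathcal R(u_2)$ does not depend on $u_2$. So the first line of \eqref{split} gives $R_2\E\bar u_2=-b_2^\top g_2$. The second line becomes
\[
\tfrac12\|R_2^{1/2}u_2^\circ\|^2+\tfrac{\theta_2}2\|(I+\cK_1)^{-1}(\xi+\cL_2u_2^\circ)\|^2.
\]
Its unique minimizer satisfies $R_2\bar u_2^\circ=-\theta_2\cL_2^*\eta$, where $\eta:=(I+\cK_1)^{-2}(\xi+\cL_2\bar u_2^\circ)$. Then $\cL_2\bar u_2^\circ=-\cK_2\eta$, so $\cA\eta=\xi$ and $\eta=\eta_2$. Lemma \ref{lem:fol} gives the rest.
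\end{proof}

We also use $M_0(t):=\E[\eta_2|\cG_1(t)]$. By \eqref{Kint}, $dM_1=\alpha\,dM_0$. Applying \eqref{Kint} twice, we get
\begin{equation}\label{Aint}
\cA\zeta=\zeta+\sum_{i=1}^2\int_0^Ta_i(t)\,d\E[\zeta|\cG_i(t)]\qquad\text{whenever }\E\zeta=0.
\end{equation}

\begin{corollary}\label{cor:nest}
Let Assumption \ref{A1} hold, and let $\cG_2(t)\subset\cG_1(t)$ for all $t$. Put $q(t):=\int_0^tS_1M_0\,d\tau$, and let a check denote the filter with respect to $\mathbb G_2$. Then
\begin{equation}\label{fb}
\bar u_2=-R_2^{-1}b_2^\top\big\{g_2+\theta_2\Delta^{-1}\big[\Psi(\check X-\E X)-\alpha\check q\big]\big\}.
\end{equation}
In particular, \eqref{fb} holds at every equilibrium with $O_2\subset O_1$.
\end{corollary}

\begin{proof}
Conditioning $\eta_1=\eta_2+\int_0^TS_1M_0\,d\tau$ on $\cG_2(t)$ gives $\check M_1=\alpha M_2+\check q$. Next, $\eta_1=GX^\circ(T)$ equals $\Psi(t)X^\circ(t)-\int_t^T(S_1M_1+S_2M_2)d\tau$ plus noise integrals over $(t,T]$. Conditioning on $\cG_2(t)$ gives $\alpha\check M_1+s_2M_2=\Psi\check X^\circ$. Eliminating $\check M_1$ proves \eqref{fb}.
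\end{proof}

\subsection{Filtering equations for non-nested observations}

A jump of $Y_l$ need not reveal its mark. Take the conditional expectation of $D_l$ given the map $(t,e)\mapsto(t,f_l(t,e))$, under the finite measure $\nu_l(de)dt$, and multiply it by $\mathbf 1_{\{f_l\ne0\}}$. Call the result $\hat D_l$. The part of $D_l$ visible to player $i$ is $D_l^i:=\mathbf 1_{\{l\in O_i\}}\hat D_l$; see Lemma \ref{lem:jump}.

\begin{assumption}\label{A2}
For all $i,l$, we have $F_i(t)\Phi(t,s)(D_l-D_l^i)(s,e)=0$ for almost all $s<t$ and $e$.
\end{assumption}

\begin{assumption}\label{A3}
Put $\mathcal I_i:=\{j\in\{1,2\}:O_j\subset O_i\}$. If $j\notin\mathcal I_i$, then $\Pi_i\Gamma_j=0$ and $F_i(t)\Phi(t,s)B_j(s)=0$ for almost all $s<t$.
\end{assumption}

For example, both assumptions hold if $h_{li}=0$ and the sensors measure an autonomous uncontrolled Gaussian factor, which drives controlled components with arbitrary jumps. The two players then have correlated private signals.

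By Lemma \ref{lem:kal}, the equations
\[
\dot\Sigma_i=A\Sigma_i+\Sigma_iA^\top+CC^\top-L_iL_i^\top,\qquad\Sigma_i(0)=0,\qquad L_i:=\Sigma_iF_i^\top+C\Pi_i^\top,
\]
are solvable on $[0,T]$. Define
\begin{gather*}
\mathbb A:=\mathrm{diag}(A,\,A-L_1F_1,\,A-L_2F_2),\qquad\mathbb C:=\col(C,\,C-L_1\Pi_1,\,C-L_2\Pi_2),\\
\mathbb H_1:=(0,F_1,0),\qquad\mathbb H_2:=(0,0,F_2).
\end{gather*}
Let $\mathbb X=\col(X^W,\tilde X_1,\tilde X_2)$ and $V_i$ start at zero and solve
\begin{equation}\label{innov}
d\mathbb X=\mathbb A\mathbb X\,dt+\mathbb C\,dW,\qquad dV_i=\mathbb H_i\mathbb X\,dt+\Pi_i\,dW.
\end{equation}
Each $V_i$ is a Brownian motion by Lemma \ref{lem:kal}, although the pair $(V_1,V_2)$ in general is not. We shall reduce \eqref{main} to the deterministic boundary value problem
\begin{equation}\label{bvp}
\left\{\begin{aligned}
&\dot\Lambda=-\Lambda\mathbb A+\textstyle\sum_ia_i\kappa_i\mathbb H_i,&&\Lambda(T)=(G,0,0),\\
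&\dot\mu=\mu\mathbb A^\top+\phi\mathbb C^\top,&&\mu(0)=0,\\
&\phi=\Lambda\mathbb C-\textstyle\sum_ia_i\kappa_i\Pi_i,&&\kappa_i=\mu\mathbb H_i^\top+\phi\Pi_i^\top,
\end{aligned}\right.
\end{equation}
where $\Lambda$ and $\mu$ are $\R^{d\times3n}$-valued. To solve it, put
\[
\mathbf A:=\mathbb A\otimes I_d,\quad\mathbf C:=\mathbb C\otimes I_d,\quad\mathbf H:=\col(\mathbb H_i\otimes a_i^{1/2})_{i=1,2},\quad\mathbf D:=\col(\Pi_i\otimes a_i^{1/2})_{i=1,2},
\]
and introduce the Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot{\mathbf P}=\mathbf{AP}+\mathbf{PA}^\top+\mathbf{CC}^\top-\mathbf L(I+\mathbf{DD}^\top)\mathbf L^\top,\qquad\mathbf P(0)=0,\\
&\mathbf L:=(\mathbf{PH}^\top+\mathbf{CD}^\top)(I+\mathbf{DD}^\top)^{-1}.
\end{aligned}\right.
\end{equation}
For $d=1$, this is the error covariance equation of a fictitious observer who receives both signals $a_i^{1/2}dV_i$, each with additional independent white noise.

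\begin{lemma}\label{lem:bvp}
Let Assumption \ref{A1} hold. Then \eqref{ric} has a unique solution on $[0,T]$. Let $\dot\lambda=-(\mathbf A-\mathbf{LH})^\top\lambda$ with $\lambda(T)=\vect(G,0,0)$. A bounded solution of \eqref{bvp} is given by
\[
\vect\Lambda=\lambda,\qquad\vect\mu=\mathbf P\lambda,\qquad\vect\phi=(\mathbf C-\mathbf{LD})^\top\lambda,\qquad\kappa_i=\mu\mathbb H_i^\top+\phi\Pi_i^\top.
\]
\end{lemma}

\begin{proof}
For solvability, apply Lemma \ref{lem:kal} with the noise matrices $(\mathbf C,0)$ and $(\mathbf D,I)$. The vector $w:=\col(\vect(a_i^{1/2}\kappa_i))_{i=1,2}$ satisfies
\[
w=\mathbf{HP}\lambda+\mathbf D(\mathbf C-\mathbf{LD})^\top\lambda=\mathbf L^\top\lambda.
\]
Hence $\dot\lambda=-\mathbf A^\top\lambda+\mathbf H^\top w$ and $\vect\phi=\mathbf C^\top\lambda-\mathbf D^\top w$. These are the equations for $\Lambda$ and $\phi$. Finally, \eqref{ric} gives $\frac d{dt}(\mathbf P\lambda)=\mathbf{AP}\lambda+\mathbf C(\mathbf C-\mathbf{LD})^\top\lambda$, which is the equation for $\mu$.
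\end{proof}

For the jumps, set
\[
\Delta_l:=I+\sum_{i:\,l\in O_i}a_i,\qquad U_i(t):=\sum_{l\in O_i}\int_0^t\!\!\int_{E_l}\Delta_l^{-1}\Psi\hat D_l\tilde N_l(de,ds).
\]

\begin{theorem}\label{th:ric}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\kappa_1,\kappa_2$ be as in Lemma \ref{lem:bvp}. The Stackelberg solution for $(\mathbb Y_1^0,\mathbb Y_2^0)$ is \eqref{u} with
\begin{equation}\label{M}
dM_1=\alpha(\kappa_1dV_1+dU_1),\qquad dM_2=\kappa_2dV_2+dU_2,\qquad M_1(0)=M_2(0)=0.
\end{equation}
If Assumption \ref{A3} also holds, then $\mathbb Y_i^{\bar u}=\mathbb Y_i^0$, so $\bar u$ is an equilibrium. Its observable feedback form consists of \eqref{u}, \eqref{M} and
\begin{equation}\label{filt}
\left\{\begin{aligned}
d\hat X_i&=\Big(A\hat X_i+\sum_{j\in\mathcal I_i}B_j\bar u_j\Big)dt+L_idV_i+\sum_l\int_{E_l}D_l^i\tilde N_l(de,dt),\qquad\hat X_i(0)=x_0,\\
dV_i&=\Pi_idZ-\Big(F_i\hat X_i+\sum_{j\in\mathcal I_i}\Pi_i\Gamma_j\bar u_j\Big)dt.
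\end{aligned}\right.
\end{equation}
\end{theorem}

\begin{proof}
{\it Step 1: the filtrations.} For any controls $u$, define $\hat X_i$ by the first line of \eqref{filt}, with $u$ in place of $\bar u$ and $V_i$ from \eqref{innov}. Since $d\tilde X_i=A\tilde X_idt+CdW-L_idV_i$, we have
\[
(X-\hat X_i-\tilde X_i)(t)=\int_0^t\Phi(t,s)\Big[\sum_{j\notin\mathcal I_i}B_ju_j\,ds+\sum_l\int_{E_l}(D_l-D_l^i)\tilde N_l(de,ds)\Big].
\]
If $u=0$, or if Assumption \ref{A3} holds, then $F_i(t)$ annihilates the right side for almost every $t$. The second line of \eqref{filt} then follows from \eqref{Z} and \eqref{innov}. Taking $u=0$ and applying Lemma \ref{lem:inv}, we see that $\mathbb Y_i^0$ is generated by $V_i$ and $(Y_l^J)_{l\in O_i}$.

{\it Step 2: solution of \eqref{main}.} Define
\[
\eta:=\int_0^T\phi\,dW+\sum_l\int_0^T\!\!\int_{E_l}\big[\Psi(D_l-\hat D_l)+\Delta_l^{-1}\Psi\hat D_l\big]\tilde N_l(de,dt).
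\]
The function $\E[\eta\mathbb X(t)^\top]$ solves the second line of \eqref{bvp}, so it equals $\mu$. Hence $\E[\eta V_i(t)^\top]=\int_0^t\kappa_i\,ds$. The Brownian motion $V_i$ and $\int_0^T\phi\,dW$ are jointly Gaussian and independent of the Poisson measures. Together with Lemma \ref{lem:jump}, this gives
\[
\E[\eta|\mathcal Y_i^0(t)]=\int_0^t\kappa_i\,dV_i+U_i(t).
\]
By \eqref{innov} and \eqref{bvp}, $d(\Lambda\mathbb X)=\phi\,dW+\sum_ia_i\kappa_idV_i$. Also $\Lambda(T)\mathbb X(T)=\int_0^T\Psi C\,dW$. So by \eqref{Aint}, the Brownian parts of $\cA\eta$ and $\xi$ agree. The integrand of $\tilde N_l$ in $\cA\eta$ is $\Psi(D_l-\hat D_l)+\Delta_l\Delta_l^{-1}\Psi\hat D_l=\Psi D_l$. Thus $\cA\eta=\xi$ and $\eta=\eta_2$. Now \eqref{M} follows from Theorem \ref{th:gen} and $dM_1=\alpha\,dM_0$.

{\it Step 3: admissibility.} Let Assumption \ref{A3} hold, so that \eqref{filt} holds for $\bar u$. Consider the vector $(\hat X_j,M_j)_{j\in\mathcal I_i}$. For $j\in\mathcal I_i$, the process $\Pi_jZ$ is a subvector of $\Pi_iZ$, and $\mathcal I_j\subset\mathcal I_i$. Hence $dV_j-\Pi_j\Pi_i^\top dV_i$ is an affine function of this vector times $dt$. The vector therefore solves an affine equation driven by $V_i$ and by jump integrals adapted to $(Y_l^J)_{l\in O_i}$. Lemma \ref{lem:inv} and Step 1 give $\mathbb Y_i^{\bar u}=\mathbb Y_i^0$.
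\end{proof}

\begin{remark}
If neither of $O_1,O_2$ contains the other, each player's feedback has dimension $n+d$, and no iterated estimates appear.

Under Assumption \ref{A3}, $\Pi_iZ$ differs from its uncontrolled version by a causal linear functional of the controls $u_j$, $j\in\mathcal I_i$. By Picard iteration, all causal Lipschitz output feedback laws then generate the filtrations $\mathbb Y_i^0$. So holding the filtrations fixed excludes none of the controls produced by such laws.
\end{remark}

\begin{example}\label{ex}
We compare \eqref{fb} with \cite[Theorem 4.1]{LS26}, whose proof concludes that the control given there is optimal for the leader. Take $n=r=2$, $m=1$, $O_1=\{1,2\}$, $O_2=\{2\}$, $G=I$, $K_l=R_i=f_l=1$, and
\[
B_1=B_2=\col(1,0),\qquad C_1=\col(1,1),\qquad H_2=(0,1).
\]
Let $A$, $C_2$, $D_l$, $H_1$ and $h_{li}$ vanish. Then $Z_1=W_1$ and $dZ_2=W_1dt+dW_2$, whatever the controls. The second state coordinate is uncontrolled, so below we keep only first coordinates. Thus $\alpha=1+\theta_1(T-t)$ and $\Delta=\alpha^2+\theta_2(T-t)$. With $\sigma(t):=\tanh t$, the error $\tilde w:=W_1-\check W_1$ satisfies
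\[
d\tilde w=-\sigma\tilde w\,dt+dW_1-\sigma\,dW_2 .
\]

By Theorem \ref{th:ric}, $(X,q,W)$ is Gaussian along the solution. The filtering equation \cite[Theorem 8.1]{LiS01} and \eqref{fb} show that the coefficient of $dV_2$ in $d\bar u_2$ is
\begin{equation}\label{gain}
-\theta_2\Delta^{-1}\big(\E[X\tilde w]-\alpha\,\E[q\tilde w]\big).
\end{equation}
In the notation of \cite{LS26}, substitution into their Riccati equations gives
\[
P=\frac{\theta_1}{\alpha},\qquad\alpha_{1,1}=\frac{\theta_2}{\Delta},\qquad\alpha_{1,2}=\alpha_{1,3}=\frac{\theta_1\alpha}{\Delta}-P,\qquad\alpha_{1,4}=-\frac{\theta_1^2(T-t)}{\Delta}.
\]
Their auxiliary process $h^*$ has finite variation. If their control were optimal, it would equal $\bar u_2$, and its coefficient of $dV_2$ would be $-\theta_2\Delta^{-1}\E[X\tilde w]$. By \eqref{gain}, $\E[q\tilde w]$ would vanish identically. Since $dM_0=\phi_1dW_1+\phi_2dW_2$, we have
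\[
\tfrac d{dt}\E[q\tilde w]=-\sigma\E[q\tilde w]+\theta_1\E[M_0\tilde w],\qquad
\tfrac d{dt}\E[M_0\tilde w]=-\sigma\E[M_0\tilde w]+\phi_1-\sigma\phi_2 .
\]
So $\phi_1=\sigma\phi_2$. But $\phi$ is continuous by Lemma \ref{lem:bvp}, and $(\phi_1,\phi_2)(T)=(1,0)$ by \eqref{bvp}, a contradiction. Hence the control of \cite{LS26} is not optimal here, for any $T,\theta_1,\theta_2>0$.

The reason is that the follower forecasts future values of $u_2$ better than the leader does. The leader's filtering error therefore depends on $u_2$ and cannot be dropped from her cost.
\end{example}

\subsection{Nested observations that carry both actions}

We now drop Assumption \ref{A3}. The leader learns from the follower's action, so her filter depends on the equilibrium. Split $C\,dW=C^FdW^F+C^LdW^L$, where $W^L:=\Pi_2W$ and $W^F$ consists of the other coordinates.

\begin{assumption}\label{A4}
$O_1=\{1,\dots,r\}$ and $\Pi_2\Gamma_1=0$. The leader sees all state jumps, that is, $D_l=D_l^i$ for $i=2$ and all $l$. Moreover $B_1=C^F\Upsilon$ for a bounded deterministic matrix function $\Upsilon$.
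\end{assumption}

The first sentence is the setting of \cite{LS26}. For a scalar state in that model, the other conditions hold if $D_1=0$, $D_2$ is a function of $(t,f_2)$, and $C_1^{-1}$ is bounded. Nothing is required of $H_1$ or $H_2$.

Put $\beta:=\theta_1B_1R_1^{-1}b_1^\top$. For $\R^{d\times n}$-valued $P,\mu$ and a symmetric $\Sigma$, write
\begin{gather*}
A_P:=A-\beta P,\qquad L:=C^L+\Sigma F_2^\top,\\
\phi^F:=\alpha^{-1}PC^F,\qquad\phi^L:=\Delta^{-1}\big[\Psi L-(\alpha P\Sigma+s_2\mu)F_2^\top\big].
\end{gather*}
Consider the coupled Riccati system
\begin{equation}\label{cr}
\left\{\begin{aligned}
&\dot P=-P(A_P-C^LF_2)-\alpha\phi^LF_2,&&P(T)=G,\\
&\dot\Sigma=A_P\Sigma+\Sigma A_P^\top+CC^\top-LL^\top,&&\Sigma(0)=0,\\
&\dot\mu=\mu(A_P-LF_2)^\top+\phi^F(C^F)^\top-\phi^LF_2\Sigma,&&\mu(0)=0.
\end{aligned}\right.
\end{equation}
Set $\kappa:=\phi^L+\mu F_2^\top$, $z:=\alpha\phi^L+P\Sigma F_2^\top$ and $U(t):=\sum_l\int_0^t\int_{E_l}D_l\tilde N_l(de,ds)$.

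\begin{theorem}\label{th:nest}
Let Assumptions \ref{A1} and \ref{A4} hold. For all $T,\theta_1,\theta_2>0$, system \eqref{cr} has a solution on $[0,T]$. Each solution gives an equilibrium \eqref{u}, where $M_1=\check M_1+P(X-\check X)$ and
\begin{equation}\label{nf}
\left\{\begin{aligned}
d\check X&=\big[A\check X-B_1R_1^{-1}b_1^\top g_1-\beta\check M_1+B_2\bar u_2\big]dt+L\,dV+dU,&&\check X(0)=x_0,\\
d\check M_1&=z\,dV+\alpha\Delta^{-1}\Psi\,dU,&&\check M_1(0)=0,\\
dM_2&=\kappa\,dV+\Delta^{-1}\Psi\,dU,&&M_2(0)=0,\\
dV&=\Pi_2dZ-(F_2\check X+\Pi_2\Gamma_2\bar u_2)dt.
\end{aligned}\right.
\end{equation}
At this equilibrium $X$ is adapted to the follower's filtration.
\end{theorem}

\begin{proof}
We verify the equilibrium first, because this supplies the a priori estimate.

{\it Step 1: construction.} Take a solution of \eqref{cr}. Define, from zero initial values,
\[
d\tilde X=A_P\tilde X\,dt+C\,dW-L\,dV,\qquad dV=F_2\tilde X\,dt+dW^L.
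\]
By Lemma \ref{lem:kal}, $V$ is a Brownian motion. Also
\begin{equation}\label{err}
d\tilde X=(A_P-LF_2)\tilde X\,dt+C^FdW^F-\Sigma F_2^\top dW^L.
\end{equation}
Define $\check M_1$ and $M_2$ by \eqref{nf}. Define $M_0$ and $M_1$, starting at zero, by
\[
dM_0=\phi^FdW^F+\phi^LdW^L+\Delta^{-1}\Psi\,dU,\qquad dM_1=\alpha\,dM_0.
\]
Let $\bar u$ be given by \eqref{u}, let $X$ be its state, and put $\check X:=X-\tilde X$. The first line of \eqref{cr} says that $\dot P+P(A_P-LF_2)=-zF_2$. So by \eqref{err},
\[
d(P\tilde X)=\alpha\phi^FdW^F+\alpha\phi^LdW^L-z\,dV=dM_1-d\check M_1.
\]
Thus $M_1=\check M_1+P\tilde X$. The first and last lines of \eqref{nf} now follow from \eqref{state} and \eqref{Z}.

{\it Step 2: verification.} By Assumption \ref{A4} and Lemma \ref{lem:jump}, $U$ is adapted to $(Y_l^J)_{l\in O_2}$. Lemma \ref{lem:inv}, applied to $(\check X,\check M_1,M_2)$, shows that $\mathbb Y_2^{\bar u}$ is generated by $V$ and these jump processes. Applied to $(X,\tilde X,M_1,M_2)$, it shows that $\mathbb Y_1^{\bar u}$ is generated by $W$ and all $Y_l^J$.

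Take $\mathbb G_i=\mathbb Y_i^{\bar u}$, $\eta_2:=M_0(T)$ and $\eta_1:=M_1(T)$. Both $M_0$ and $M_1$ are $\mathbb G_1$-martingales, so \eqref{Kint} gives the first equation of \eqref{main}. By \eqref{err} and the last line of \eqref{cr}, $\E[\eta_2\tilde X(t)^\top]=\mu(t)$. Hence $\E[\eta_2V(t)^\top]=\int_0^t\kappa\,ds$, and Gaussian projection gives $\E[\eta_2|\cG_2(t)]=M_2(t)$. It follows that $GX^\circ(T)=\xi-\cK_1\eta_1-\cK_2\eta_2$.

The definition of $\phi^L$ gives $\alpha z+s_2\kappa=\Psi L$. Therefore $\Psi\check X^\circ$ and $\alpha\check M_1+s_2M_2$, which both start at zero, have the same differential
\[
-(S_1\check M_1+S_2M_2)dt+\Psi L\,dV+\Psi\,dU.
\]
At time $T$ this yields $G\check X^\circ(T)=\check M_1(T)$, so $GX^\circ(T)=\check M_1(T)+P(T)\tilde X(T)=\eta_1$. Thus \eqref{main} holds, and $\bar u$ is an equilibrium by Theorem \ref{th:gen}. Moreover,
\begin{equation}\label{apr}
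\int_0^T\big(|\phi^F|^2+|\phi^L|^2\big)dt\leqslant\|\eta_2\|^2\leqslant\|\xi\|^2.
\end{equation}

{\it Step 3: solvability.} For $\tau\in[0,1]$, replace $(A,\theta_1,F)$ by $(\tau A,\tau\theta_1,\tau F)$ in all definitions. Given $P\in C([0,T];\R^{d\times n})$, solve the second line of \eqref{cr} by Lemma \ref{lem:kal}. Then solve the third line, which is affine in $\mu$. Put
\[
\mathcal T(P,\tau)(t):=G+\int_t^T\big[P(A_P-C^LF_2)+\alpha\phi^LF_2\big]ds.
\]
For $P$ in a bounded set, $\Sigma$ and $\mu$ are uniformly bounded, and by Gronwall's inequality they depend continuously on $(P,\tau)$. So $\mathcal T$ is continuous, and it is compact by the Arzel\`a--Ascoli theorem. Also $\mathcal T(\cdot,0)$ is constant. For such a map, the Leray--Schauder theorem \cite[Theorem 11.6]{GT01} gives a fixed point of $\mathcal T(\cdot,1)$, provided that the fixed points of all $\mathcal T(\cdot,\tau)$ form a bounded set.

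A fixed point with $\tau>0$ solves \eqref{cr} for the scaled game. So \eqref{apr} holds, with a right side bounded uniformly in $\tau$. By Assumption \ref{A4}, in terms of the scaled data,
\[
P\beta=\theta_1PC^F\Upsilon R_1^{-1}b_1^\top=\theta_1\alpha\phi^F\Upsilon R_1^{-1}b_1^\top.
\]
This controls the quadratic term $P\beta P$, and we obtain
\[
|\dot P|\leqslant c(1+|\phi^F|)|P|+c|\phi^L|,
\]
with $c$ independent of $P$ and $\tau$. Gronwall's inequality and \eqref{apr} give the required bound.
\end{proof}

\subsection{General coefficients}

We finally drop Assumptions \ref{A2}--\ref{A4}. The filters may now be non-linear, and each may depend on both controls. We need an estimate that is uniform in the information.

\begin{lemma}\label{lem:Lp}
Let Assumption \ref{A1} hold. There are $p\in(2,4)$ and $c>0$, depending only on $d,S_1,S_2$, with the following property. On any probability space, for any two filtrations and any $\xi\in L^p$, the solution of \eqref{main} satisfies $\|\eta_1\|_{L^p}+\|\eta_2\|_{L^p}\leqslant c\|\xi\|_{L^p}$.
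\end{lemma}

\begin{proof}
By \eqref{K}, the norm of $\cK_i$ on every $L^p$ is at most $\int_0^T|S_i|dt$. So $\cA$ has norm at most some $c_0\geqslant2$ on all these spaces. Since $\cA\geqslant I$, the operator $I-\cA/c_0$ has norm at most $1-1/c_0$ on $L^2$. It has norm at most $2$ on $L^4$. By the Riesz--Thorin theorem, for some $p>2$ its norm on $L^p(\Omega\times\{1,\dots,d\})$ is bounded by a constant less than one. Both $p$ and this constant depend only on $c_0$ and $d$. The series $\eta_2=c_0^{-1}\sum_{k\geqslant0}(I-\cA/c_0)^k\xi$ gives the claim.
\end{proof}

\begin{theorem}\label{th:eps}
Let Assumption \ref{A1} hold. For any $O_1,O_2$ and every $\varepsilon>0$, there is an $\varepsilon$-equilibrium with bounded controls.
\end{theorem}

\begin{proof}
Fix a uniform grid $t_j=j\delta$ on $[0,T]$ and a radius $\rho>0$. Let $\mathsf B$ be the compact set of arrays $w=(w_{ij})$, with $i=1,2$ and $0\leqslant j<T/\delta$, of vectors in $\R^d$ with $|w_{ij}|\leqslant\rho$. Put
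\[
u_i^w(t):=-R_i^{-1}b_i^\top(g_i+\theta_iw_{ij}),\qquad t\in[t_j,t_{j+1}).
\]
Let $u^*$ be the deterministic pair given by $w=0$, and $Z^*$ its output \eqref{Z}. It generates the filtrations $\mathbb Y_i^0$.

A {\it block} is the $\sigma$-field generated by the increments of one channel $(Z_l^*,Y_l^J)$ within one grid interval. For each block, choose finite $\sigma$-fields, indexed by $k$, that increase to it. Let $\cB$ be generated by all blocks, and $\cB_{ij}$ by the blocks of the channels in $O_i$ up to time $t_j$. Define $\cB^k$ and $\cB_{ij}^k$ in the same way from the finite $\sigma$-fields. A {\it $k$-rule} is a $\mathsf B$-valued random array $v$ such that each $v_{ij}$ is $\cB_{ij}^k$-measurable.

{\it Step 1: a change of measure.} A $k$-rule expresses $v_{ij}$ as a Borel function of the paths of $(Z_l^*,Y_l^J)_{l\in O_i}$ up to $t_j$. Apply the same functions to the controlled outputs, successively in $j$. This defines a random array $\tilde v$ and a bounded admissible pair $u^{\tilde v}$, with state $X$ and output $Z$.

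The linear system
\[
\dot y=Ay+\sum_iB_i(u_i^w-u_i^*)-C\vartheta w,\quad y(0)=0,\qquad\vartheta w=Fy+\sum_i\Gamma_i(u_i^w-u_i^*)
\]
defines a bounded deterministic matrix function $\vartheta$. Its columns belonging to $w_{ij}$ vanish before $t_j$. Take $w=\tilde v$ and $W':=W+\int_0^\cdot\vartheta\tilde v\,dt$. Then $(X-y,Z)$ solves \eqref{state} and \eqref{Z} with the control $u^*$ and with $W'$ in place of $W$. Define
\begin{gather*}
\mathcal E(w):=\exp\Big(\Big\langle w,\int_0^T\vartheta^\top dW\Big\rangle-\frac12\int_0^T|\vartheta w|^2dt\Big),\\
d\PP^v:=\mathcal E(v)\,d\PP,\qquad\xi^v:=\xi-\int_0^T\Psi C\vartheta v\,dt.
\end{gather*}
The drift $\vartheta\tilde v$ is bounded and adapted. By Girsanov's theorem, $(W',N)$ has under $\PP$ the law that $(W,N)$ has under $\PP^v$. Consequently,
\begin{equation}\label{law}
\mathrm{Law}_{\PP}(Z,Y^J,\tilde v,\xi)=\mathrm{Law}_{\PP^v}(Z^*,Y^J,v,\xi^v).
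\end{equation}
By Theorem \ref{th:gen}, the distance in Definition \ref{def:eq} depends only on this law. So we may compute it under $\PP^v$, with the disturbance $\xi^v$ and the fixed filtrations $\mathbb Y_i^0$. Note that $\sup_{w\in\mathsf B}\mathcal E(w)$ has moments of all orders.

{\it Step 2: a finite-dimensional fixed point.} Given a $k$-rule $v$, solve \eqref{main} under $\PP^v$, with right side $\xi^v$ and with $\cG_i(t)=\cB_{ij}^k$ for $t\in[t_j,t_{j+1})$. Call the solution $(\eta_1^v,\eta_2^v)$. Let $\pi_\rho$ be the projection onto the ball of radius $\rho$, and consider the map
\[
v\longmapsto\big(\pi_\rho\E^v[\eta_i^v|\cB_{ij}^k]\big)_{i,j}.
\]
Modulo null sets, the $k$-rules form a finite product of balls. The variables $\E^v[\eta_i^v|\cB^k]$ solve \eqref{main} with right side $\E^v[\xi^v|\cB^k]$. This is an invertible finite linear system. Since $\PP^v\sim\PP$, dominated convergence shows that its coefficients are continuous in $v$. So the map is continuous, and Brouwer's theorem gives a fixed point $v^k$.

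Write $\PP^k,\E^k,\eta_i^k$ for the corresponding objects, and $\|\cdot\|_k$ for the norm of $L^2(\PP^k)$. By Lemma \ref{lem:Lp} and \eqref{law},
\begin{equation}\label{clip}
\E^k|\eta_i^k|^p\leqslant c,\qquad\big\|v_{ij}^k-\E^k[\eta_i^k|\cB_{ij}^k]\big\|_k\leqslant c\rho^{1-p/2}.
\end{equation}
Here and below, $c$ does not depend on $k,\delta,\rho$.

{\it Step 3: the finite information is nearly sufficient.} Keep $\delta$ and $\rho$ fixed, and let $\zeta_k$ be $\eta_1^k$ or $\eta_2^k$. We claim that for all $i,j$,
\begin{equation}\label{suff}
\big\|\E^k[\zeta_k|\cB_{ij}]-\E^k[\zeta_k|\cB_{ij}^k]\big\|_k\to0\qquad\text{as }k\to\infty.
\end{equation}
By \eqref{main}, $\zeta_k-\xi$ is $\cB^k$-measurable. By \eqref{law} and \eqref{clip}, both $\xi$ and $\zeta_k-\xi$ are bounded in $L^p(\PP^k)$. After truncation, it suffices to prove convergence in $L^1(\PP^k)$ for scalar variables $\zeta_k=\chi\psi_k$, where $\chi$ is fixed, $\psi_k$ is $\cB^k$-measurable, and $|\chi|,|\psi_k|\leqslant1$.

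Conditionally on the Poisson measures, the drift of $Z^*$ is Gaussian with bounded mean and variance. So Novikov's condition holds conditionally on short intervals, and the drift can be removed \cite[Corollary 3.5.14]{KS91}. This gives a probability $\QQ\sim\PP$ under which the Poisson measures keep their law and $Z^*$ is a Brownian motion independent of them. Under $\QQ$ the blocks are independent. Checking on products of indicators, we get
\begin{equation}\label{ind}
\E_\QQ[\varphi|\cB_{ij}]=\E_\QQ[\varphi|\cB_{ij}^k]\qquad\text{for every $\cB^k$-measurable }\varphi.
\end{equation}

Put $\varrho:=d\PP/d\QQ$ and $\varphi_k:=\E_\QQ[\chi\psi_k\mathcal E(v^k)\varrho|\cB]$. Round $v^k$ to a fixed finite net of $\mathsf B$. By dominated convergence, for a fine net this changes $\varphi_k$ arbitrarily little in $L^1(\QQ)$, uniformly in $k$. After rounding, $\varphi_k$ is a combination of finitely many fixed variables $\E_\QQ[\chi\mathcal E(w)\varrho|\cB]$, with $\cB^k$-measurable coefficients bounded by one. Martingale convergence, applied to these fixed variables, shows that $\varphi_k-\E_\QQ[\varphi_k|\cB^k]\to0$ in $L^1(\QQ)$.

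Set $\gamma_k:=\E_\QQ[\varphi_k|\cB_{ij}]$ and $\gamma_k':=\E_\QQ[\varphi_k|\cB_{ij}^k]$. By \eqref{ind}, $\gamma_k-\gamma_k'\to0$ in $L^1(\QQ)$. The same holds for the positive variables $\ell_k,\ell_k'$ obtained from $\chi=\psi_k=1$. By Bayes' formula, the two conditional expectations in \eqref{suff} are $\gamma_k/\ell_k$ and $\gamma_k'/\ell_k'$. Since $|\gamma_k'|\leqslant\ell_k'$,
\[
\E^k\Big|\frac{\gamma_k}{\ell_k}-\frac{\gamma_k'}{\ell_k'}\Big|=\E_\QQ\Big|\gamma_k-\ell_k\frac{\gamma_k'}{\ell_k'}\Big|\leqslant\E_\QQ|\gamma_k-\gamma_k'|+\E_\QQ|\ell_k-\ell_k'|\to0.
\]
This proves \eqref{suff}.

{\it Step 4: comparison with the exact solution.} For $t\in[t_j,t_{j+1})$ we have $\cB_{ij}\subset\mathcal Y_i^0(t)\subset\cB_{i,j+1}$, up to null sets. Orthogonality of martingale increments and \eqref{suff} give
\begin{equation}\label{disc}
\limsup_{k\to\infty}\sum_j\int_{t_j}^{t_{j+1}}\big\|\E^k[\zeta_k|\mathcal Y_i^0(t)]-\E^k[\zeta_k|\cB_{ij}^k]\big\|_k^2dt\leqslant\delta\sup_k\|\zeta_k\|_k^2\leqslant c\delta.
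\end{equation}
Thus, under $\PP^k$, the pair $(\eta_1^k,\eta_2^k)$ solves \eqref{main} for the full filtrations $\mathbb Y_i^0$, up to errors of norm at most $c\sqrt\delta+o(1)$. Since $\|\cA^{-1}\|\leqslant1$, it is within $c\sqrt\delta+o(1)$ of the exact solution.

Combine this with \eqref{u}, \eqref{law}, \eqref{clip} and \eqref{disc}. The admissible pair built from $v^k$ is within
\[
c\big(\sqrt\delta+\rho^{1-p/2}\big)+o(1)
\]
of the Stackelberg solution for its own filtrations. Choose $\delta$ small, $\rho$ large, and then $k$ large.
\end{proof}

\begin{remark}
By Lemma \ref{lem:fol}, $\mathcal R$ is Lipschitz uniformly in the filtrations. So at an $\varepsilon$-equilibrium with $\varepsilon\leqslant1$, the follower can gain at most $c\varepsilon^2$, and the leader's cost is within $c\varepsilon$ of her Stackelberg value for those filtrations.
\end{remark}

\section{Concluding remarks}\label{sec:con}

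We have reduced the partially observed mean-variance Stackelberg game with jumps to the equation $[(I+\cK_1)^2+\cK_2]\eta_2=\xi$, which requires neither $H_1\equiv0$ nor nested information. Its coercivity, uniform in the filtrations, is the source of the a priori estimates above. We obtained exact observable feedback equilibria under Assumptions \ref{A2} and \ref{A3}, or under Assumption \ref{A4}, and $\varepsilon$-equilibria in general.

Three questions are not settled here. The first is exact existence under Assumption \ref{A1} alone. The second is uniqueness of the equilibrium filtrations, in particular uniqueness for \eqref{cr}. The third is the leader's problem when she also optimizes the information that her control generates.

\appendix
\section{Appendix: Filtering lemmas}\label{app}

The following facts are classical. We include short proofs in the forms used above.

\begin{lemma}[Kalman--Bucy]\label{lem:kal}
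Let $A,C,H,D$ be bounded deterministic matrix functions with $DD^\top\geqslant I$. Then
\[
\dot\Sigma=A\Sigma+\Sigma A^\top+CC^\top-LDD^\top L^\top,\quad\Sigma(0)=0,\qquad L:=(\Sigma H^\top+CD^\top)(DD^\top)^{-1},
\]
has a unique solution on $[0,T]$. It satisfies $0\leqslant\Sigma\leqslant\Sigma^0$, where $\Sigma^0$ solves the equation without its last term. Suppose that $DD^\top=I$, and that $\tilde X,V$ start at zero and solve
\[
d\tilde X=(A-LH)\tilde X\,dt+(C-LD)dW,\qquad dV=H\tilde X\,dt+D\,dW.
\]
Then $V$ is a standard Brownian motion.
\end{lemma}

\begin{proof}
The right side of the Riccati equation equals
\[
(A-LH)\Sigma+\Sigma(A-LH)^\top+(C-LD)(C-LD)^\top.
\]
So the local solution is nonnegative. The original form gives $\Sigma\leqslant\Sigma^0$, which excludes blow-up. The displayed form also gives $\Sigma=\E[\tilde X\tilde X^\top]$.

Since $\Sigma H^\top+(C-LD)D^\top=0$, the function $\E[\tilde XV^\top]$ solves a homogeneous linear equation and vanishes. Hence $\E[\tilde X(t)V(s)^\top]=0$ for $s\leqslant t$. Thus $V$ is a continuous centered Gaussian process with orthogonal increments and covariance $tI$.
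\end{proof}

\begin{lemma}\label{lem:jump}
Let $\psi(t)$ be a bounded deterministic matrix function. The process $\int_0^\cdot\int_{E_l}\psi\hat D_l\tilde N_l(de,dt)$ is adapted to $Y_l^J$. The variable $\zeta:=\int_0^T\int_{E_l}\psi(D_l-\hat D_l)\tilde N_l(de,dt)$ has conditional mean zero given $(W,Y_1^J,\dots,Y_r^J)$.
\end{lemma}

\begin{proof}
The first claim holds because $\hat D_l$ is a function of $(t,f_l)$ that vanishes where $f_l=0$. Let $\gamma$ be any bounded real function of this kind, and put $\mathsf e:=\exp(\mathrm i\int\gamma\,dN_l)$. The Mecke formula and the definition of $\hat D_l$ give
\[
\E[\zeta\mathsf e]=\E[\mathsf e]\int_0^T\!\!\int_{E_l}\psi(D_l-\hat D_l)\big(\exp(\mathrm i\gamma)-1\big)\nu_l(de)dt=0.
\]
These exponentials are total in $L^2(\sigma(Y_l^J))$. Independence of the noises completes the proof.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $U$ be a c\`adl\`ag process of finite variation adapted to a filtration $\mathbb J$, and let $V$ be a continuous semimartingale. Suppose that
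\[
d\Theta=(a\Theta+a^0)dt+b\,dV+dU,\qquad dZ=(c\Theta+c^0)dt+dV,
\]
with bounded deterministic coefficients and deterministic initial values. Then $(V,\mathbb J)$ and $(Z,\mathbb J)$ generate the same augmented filtration.
\end{lemma}

\begin{proof}
Variation of constants shows that $\Theta$, and hence $Z$, is adapted to $(V,\mathbb J)$. Substituting $dV=dZ-(c\Theta+c^0)dt$ gives an affine equation for $\Theta$ driven by $(Z,U)$. So $\Theta$, and hence $V$, is adapted to $(Z,\mathbb J)$.
\end{proof}

\end{document}
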